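# Adaptive Estimation of Multivariate Location in Dimension o(n): Fisher Information in Tukey's Halfspace Metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two problems of adaptive estimation in $R^p$ are studied: the center $\theta$ of an unknown symmetric density, and the shift $\theta$ between two samples of equal size from an arbitrary unknown density. Let $V_\delta(P,a)$ be the largest Cramér–Rao bound for $a^\top\theta$, computed from the full $p$-variate likelihood, among distributions whose halfspace probabilities are within $\delta\le1/4$ of those of $P$. Suppose that $n\ge\delta^{-c}p$, where $c$ is an absolute constant. One affine equivariant estimator is shown to have, in every fixed direction $a$, error probabilities at most $\delta$ above those of a normal law with variance $V_\delta(P,a)/n$ (twice this for two samples). No moment, smoothness or ellipticity condition is used. The bound is locally minimax up to a change of $\delta$ in the radius. In the one-sample problem the condition $n/p\to\infty$ is necessary, and the Tukey depth of the estimator is always within $\delta$ of the maximum. No efficient algorithm is claimed.

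*Key words and phrases:* Adaptive estimation, Fisher information, halfspace depth, high dimension, minimax variance.
*AMS subject classification:* 62H12, 62G20, 62G35.
*Short running title:* Adaptive Location Estimation

## 1 Introduction

Tukey's median (Tukey, 1975; Donoho and Gasko, 1992) is affine equivariant and robust, but it uses only the signs of the projected data. To recover more of the information in the sample, Zhang (2002) replaced the sign by a general score, which may depend on the direction and on the data. He derived limit laws for the deepest points in fixed dimension and found gains in efficiency by simulation. He also identified Tukey's depth with a projection based empirical likelihood. This work suggests a basic question. How much of the information in the full likelihood can be recovered from projections when the distribution is unknown, and how many observations does this take? We answer it for all $p=o(n)$.

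For a fixed distribution, the center of symmetry and the two-sample shift can be estimated asymptotically as well as if the shape were known (Stein, 1956; Beran, 1974; Stone, 1975; Bickel, 1982). The classical procedures estimate the whole score function. Finite-sample adaptive results for $p=1$ are due to Gupta, Lee and Price (2023a), Compton and Valiant (2025) and Wang and Gao (2026). In high dimension, Gupta, Lee and Price (2023b) attain a smoothed Fisher information when the shape is known. Lugosi and Mendelson (2024) estimate a mean with an accuracy that depends on the directional variance, up to constants. Minsker and Yao (2026) modify Tukey's median so that it matches the sample mean in fixed dimension.

Our starting point is easiest to see on the line. Fisher information is the supremum of $P(2h'-h^2)$ over scores $h$. Huber (1964) minimized it over a Kolmogorov neighborhood, and Donoho (1988) used such minima as lower confidence bounds. For the least favorable score, $2h'-h^2$ is a step function, so its expectation can be read off from the distribution function.

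In $R^p$ we use the neighborhood defined by halfspaces. The step function becomes a mixture of smoothed halfspace indicators, and a random sample from this mixture, of size independent of $p$, does almost as well. The corresponding score is a nonlinear function of a few projections. We thus obtain many scalar estimators, which do not agree with any single vector. A deepest point would reconcile them through the worst projection. We reconcile them by weighted least squares, with weights learned from pairwise differences, and show that this loses nothing to first order when $n/p$ is large.

The resulting estimator attains the least Fisher information over the halfspace neighborhood, in every fixed direction and at every density (symmetric, in the one-sample problem). This is the information of the whole observation. It can exceed that of the projection $a^\top X$ by an arbitrarily large factor.

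Section 2 defines the information bound. Section 3 states the main results, Section 4 constructs the estimator, and Section 5 contains the proofs. We write $Ph$ for an expectation, $AP$ for the image of $P$ under a matrix $A$, and $\partial_v$ for a directional derivative. We put $\Psi(x)=\Pr(|N(0,1)|>x)$. The letter $C$ denotes absolute constants that may change from line to line, and $\mathrm{poly}(L)$ stands for $CL^C$.

## 2 A family of information bounds

For probability measures on $R^p$, set
$$d(P,Q)=\sup_H|P(H)-Q(H)|,\qquad I(Q,v)=\sup_h Q(2\partial_vh-h^2).$$
Here $H$ runs over closed halfspaces, and $h$ over bounded functions with bounded continuous gradient. This is the variational definition of Fisher information (see Huber, 1981, Chapter 4). It gives $v^\top I(Q)v$ when $Q$ has a finite information matrix $I(Q)$.

The map $Q\mapsto I(Q,v)$ is convex and invariant under translations and point reflections, so convolution does not increase it. Since $(Q\partial_vh)^2\le I(Q,v)\,Qh^2$, every Borel set $B$ satisfies
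$$|Q(B+sv)-Q(B)|\le|s|\,I(Q,v)^{1/2}.\tag{2.1}$$
Define
$$J_\delta(P,v)=\inf_{d(P,Q)<\delta}I(Q,v),\qquad V_\delta(P,a)=\sup_{v\ne0}\frac{(a^\top v)^2}{J_\delta(P,v)}.$$
Thus $V_\delta(P,a)$ is the largest Cramér–Rao bound $a^\top I(Q)^{-1}a$ in the neighborhood.

**Proposition 2.1** *Let $P$ have a density, and let $0<\delta\le1/4$.*

*(i) $0<V_\delta(P,a)<\infty$ for $a\neq0$, and $J_\delta\le(1-\delta/2)J_{\delta/2}$.*

*(ii) If $A$ has full row rank, then $V_\delta(P,A^\top b)\le V_\delta(AP,b)$, with equality when $A$ is square.*

*(iii) If $P$ has a finite information matrix, then $V_\delta(P,a)\downarrow a^\top I(P)^{-1}a$ as $\delta\downarrow0$.*

The next theorem says that the information which survives in the neighborhood is carried by few projections.

**Theorem 2.1** *Let $P$ have a density on $R^p$, and let $0<\delta\le1/4$. For every $v$ there is a matrix $A$ with at most $\delta^{-C}$ rows such that $I(AP,Av)\ge J_\delta(P,v)$.*

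## 3 Some properties of the adaptive estimator

We consider two models. In both, $P$ is unknown and has a density, and all observations are independent.

**(A)** $X_1,\dots,X_n$ have law $P$, which is centrally symmetric about $\theta$. Put $n_*=n$.

**(B)** $X_1,\dots,X_n$ and $X_1'-\theta,\dots,X_n'-\theta$ have law $P$, which need not be symmetric. Put $n_*=n/2$.

In model (B), affine equivariance means that applying $Ax+b$ and $Ax+b'$ to the two samples turns $\hat\theta$ into $A\hat\theta+b'-b$. In model (A), let $D_n(z)$ be the least empirical probability of a closed halfspace containing $z$.

### 3.1 Efficiency

**Theorem 3.1** *There is an absolute constant $c$ with the following property. Let $0<\delta\le1/4$ and $n\ge\delta^{-c}p$. In each of the models (A) and (B) there is an affine equivariant estimator $\hat\theta$, depending only on the data and $\delta$, such that for all $(P,\theta)$ in the model, all $a\ne0$ and all $x>0$,*
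$$\Pr\Big(\sqrt{n_*}\,|a^\top(\hat\theta-\theta)|>x\sqrt{V_\delta(P,a)}\Big)\le\Psi(x)+\delta.\tag{3.1}$$
*Moreover, there is an event $\mathcal E$ of probability at least $1-\delta$, the same for all $a$, such that*
$$n_*E\big[(a^\top(\hat\theta-\theta))^2;\mathcal E\big]\le V_\delta(P,a).\tag{3.2}$$
*In model (A), for every data set,*
$$D_n(\hat\theta)\ge\max_zD_n(z)-\delta.\tag{3.3}$$

The variance in (3.1) cannot be improved locally, even by an estimator built for one direction and one known shape.

**Theorem 3.2** *Let $0<\rho,\delta\le1/4$ and $n\ge\delta^{-C}$. Fix $P$ in model (A) or (B), $a\ne0$ and $x>0$. There are finitely many $(Q,\vartheta)$ in the model, with the laws $Q$ translates of one another and $d(P,Q)<\rho+\delta$, such that every real-valued estimator $T$ satisfies*
$$\max_{(Q,\vartheta)}\Pr\Big(\sqrt{n_*}\,|T-a^\top\vartheta|>x\sqrt{V_\rho(P,a)}\Big)\ge\Psi(x)-\delta.$$

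**Remark 3.1** If $d(P,Q)<\rho$, then $V_\delta(Q,a)\le V_{\rho+\delta}(P,a)$. So for $\delta<\rho\le1/4$, the minimax variance over the ball of radius $\rho$, in the sense of these tail probabilities, lies between $V_{\rho-\delta}(P,a)$ and $V_{\rho+\delta}(P,a)$. We may take $\delta=(p/n)^{1/c}$.

**Theorem 3.3** *In model (A), for every $K\ge1$ there is $\delta>0$ such that, for all large $p$ and all $n\le Kp$, no estimator satisfies (3.1) for all $P$, $a$ and $x$.*

In several familiar cases the neighborhood costs nothing in the limit.

**Corollary 3.1** *In model (A) or (B), let $p/n\to0$ and $\delta=(p/n)^{1/c}$.*

*(i) Suppose that $P$ is fixed and has finite information. Alternatively, suppose that $P$ is a translate of the law of $S\Sigma^{1/2}Z$, where $Z\sim N(0,I_p)$, $\Sigma$ is any positive definite matrix, and the independent factor $S>0$ has a fixed law with $ES^{-2}<\infty$. Then (3.1) and (3.2) hold with $(1+o(1))\,a^\top I(P)^{-1}a$ in place of $V_\delta(P,a)$.*

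*(ii) Suppose that $P$ is an unknown nonsingular affine image of a product measure, whose factors come from a fixed finite list of laws with finite information. Then*
$$n_*E\big[(\hat\theta-\theta)^\top I(P)(\hat\theta-\theta);\mathcal E\big]\le(1+o(1))\,p.$$

**Remark 3.2** The best estimator based on the single projection $a^\top X$ can be much worse. For the scale mixtures in (i), $I(P)=\iota_p\Sigma^{-1}$ with $\iota_p\uparrow ES^{-2}$, while one projection provides only $\iota_1$. Let $S=s$ with probability $s^{7/4}$ and $S=1$ otherwise, where $s$ is small. Then $ES^{-2}\ge s^{-1/4}$. Bounding the density below by its wide component gives $\iota_1\le2+Cs^{1/2}$.

### 3.2 Breakdown behavior

By (3.3), the estimator in model (A) retains the robustness of Tukey's median. Suppose that a fraction $\epsilon$ of the data is arbitrary, and that the empirical law of the rest is within $e$ of $P$ in the metric $d$. Then $\max D_n\ge(1-\epsilon)(1/2-e)$. Hence the population depth of $\hat\theta$ is at least
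$$\frac12-2e-\frac{\epsilon+\delta}{1-\epsilon}.$$
As $e,\delta\to0$, this is positive for $\epsilon<1/3$. So the asymptotic breakdown point is at least $1/3$, the bound that Zhang (2002, Theorem 3.4) obtained for his deepest points.

## 4 Construction of the estimator

The construction splits the sample and searches over a large family. We do not optimize the exponent $c$.

### 4.1 A family of scores

Fix an odd, nondecreasing, piecewise polynomial $C^3$ function $g$ with $g=1$ on $[1,\infty)$. For a large integer $L$, put
$$r=L^4,\qquad N=L^{15},\qquad \tau=L^{-14},\qquad \sigma=\sqrt{8\tau}.$$
Given $c_0\in[-2L,2L]$ and $b\in[-1,1]^r$, define on $R^r$
$$H(z)=c_0+\frac Lr\sum_{l=1}^rg(z_l),\qquad\Phi_0=1,$$
$$\Phi_{j+1}(z)=(1+\tau H(z))\,\frac{\Phi_j(z+\sigma b)+\Phi_j(z-\sigma b)}2.\tag{4.1}$$
Our scores are $\Gamma_j=-2\partial_b\Phi_j/\Phi_j$, for $0\le j<N$.

Let $x=(x_1,\dots,x_k)$ be a block of observations. An index $t$ consists of $j$, $c_0$, $b$, a real number $\alpha$ and, for each $l\le r$, a vector $u_l\in R^p$, real numbers $\beta_l,c_l$, and a rank in $\{1,\dots,k\}$. Let $\hat\xi_l$ be the order statistic of that rank among $u_l^\top x_1,\dots,u_l^\top x_k$. Put
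$$T_t(x)=\sum_l\beta_l\hat\xi_l+\frac\alpha k\sum_{i=1}^k\Gamma_j\big((u_l^\top x_i-\hat\xi_l-c_l)_{l\le r}\big),\qquad a_t=\sum_l\beta_lu_l.$$
Translating the block by $y$ adds $a_t^\top y$ to $T_t$. Define
$$Y_t=\frac{T_t(x)-T_t(-x)}2\ \text{ in (A)},\qquad Y_t=\frac{T_t(x')-T_t(x)}{\sqrt2}\ \text{ in (B)},\tag{4.2}$$
where $x'$ is a block from the second sample. Then $Y_t$ is symmetric about $a_t^\top\theta$ in (A), and about $a_t^\top\theta/\sqrt2$ in (B).

### 4.2 Merging scalar estimators

This step applies to any random field $Y=(Y_t)_{t\in\mathcal T}$, with $\mathcal T$ countable, in which $Y_t$ is symmetric about $\mu_t=a_t^\top\theta$ and the $a_t\in R^p$ are known. Fix $0<\varepsilon\le1/10$. With $Y'$ an independent copy of $Y$, put
$$\omega=\sqrt\varepsilon,\qquad\chi(z)=\min(z^2,4/\varepsilon),\qquad\mathcal T(s)=\{t:E\chi(Y_t-Y_t')\le2s\}.$$
This is a pairwise measure of dispersion of the kind used by Zhang (2002), and it needs no estimate of location. We use two conditions.

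**(M1)** The classes $\{Y_t>s\}$ and $\{Y_t-Y_t'>s\}$, indexed by $t\in\mathcal T$ and $s\in R$, have VC dimension at most $D$.

**(M2)** The set $\{a_t:t\in\mathcal T(1)\}$ spans $R^p$, and $\{a_t:t\in\mathcal T(2)\}$ is bounded.

Fix $f\in C_c^\infty(R)$ with $f(\kappa)=1/(1-\kappa)$ on $[0,1/2]$, and write $f(\kappa)=\int\hat f(s)e^{is\kappa}ds$. From $m$ independent copies of $Y$, reserve two groups of $\lfloor\varepsilon m\rfloor$ pairs. The **merging algorithm** has four steps.

1. Using the first group, let $\hat{\mathcal T}$ consist of those $t$ for which the average of $\chi(Y_t-Y_t')$ is at most $2+\varepsilon$. Let $\tilde\mu_t$ be a sample median of $Y_t$. Take the shortest initial segment $\mathcal T_0$ of $\hat{\mathcal T}$ such that $\mathcal A_0=\mathrm{conv}\{\pm a_t:t\in\mathcal T_0\}$ spans $R^p$ and $(1+\varepsilon)\mathcal A_0$ contains all $a_t$ with $t\in\hat{\mathcal T}$. If there is none, return $0$.

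2. Generate training fields from the second group as follows. Draw $s$ with density $|\hat f|/\|\hat f\|_1$, and then a Poisson variable $\Lambda$ with mean $s^2+2$. Let $\Delta,\Delta_0,\dots,\Delta_\Lambda$ be the differences in $\Lambda+2$ unused pairs. Coordinatewise in $t\in\mathcal T_0$, set $K_l=1-\cos\omega\Delta_l$ and
$$W=1+K_0\,\mathrm{Re}\Big[e^2\|\hat f\|_1\frac{\hat f(s)}{|\hat f(s)|}\prod_{l=1}^\Lambda\frac{s^2+isK_l}{s^2+2}\Big],\qquad Z=\frac{\sin\omega\Delta}{\sqrt2\,\omega}\,W.$$
Repeat this $R=\lfloor\lfloor\varepsilon m\rfloor/(2E\Lambda+4)\rfloor$ times to obtain $Z^{(1)},\dots,Z^{(R)}$. Let $\mathcal F$ be the event that the group contains enough pairs. It depends only on the auxiliary draws, and $\Pr(\mathcal F)\ge1/2$.

3. For probability weights $w$ on $\mathcal T_0$, let $M(w)=\sum_tw_ta_ta_t^\top$. Put $\lambda=\sqrt{R/p}$. For $i=1,\dots,R$, let $w_i$ be the maximizer of least norm of
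$$\lambda\log\det M(w)+\sum_{j<i}\psi_j^\top M(w)\psi_j,$$
and set $\Pi_iz=M(w_i)^{-1}\sum_tw_{it}a_tz_t$ and $\psi_i=\Pi_iZ^{(i)}$. Let $\Pi$ be the expectation of $R^{-1}\sum_i\Pi_i$ over the auxiliary draws, conditional on $\mathcal F$.

4. From the remaining $m'\ge(1-4\varepsilon)m$ copies, compute
$$\hat\mu_t=\tilde\mu_t+\omega^{-1}\arg\sum_je^{i\omega(Y_{tj}-\tilde\mu_t)},\qquad \arg\in(-\pi,\pi].$$
Return $\hat\theta=\Pi\hat\mu$.

The product in Step 2 is a Poisson estimator of an exponential (see Beskos et al., 2006). Step 3 is the log-determinant rule of online learning (see Christiano, 2014), started from the optimal design of Kiefer and Wolfowitz (1960).

**Theorem 4.1** *Assume* **(M1)**, **(M2)** *and $m\ge\varepsilon^{-C}(p+D)$. Let $\mathcal A$ be the closed convex hull of $\{\pm a_t:t\in\mathcal T(1)\}$. There is an event $\mathcal E$ of probability at least $1-\varepsilon$ such that, for all $a\in\mathcal A$ and $x>0$,*
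$$mE\big[(a^\top(\hat\theta-\theta))^2;\mathcal E\big]\le1+C\varepsilon,\qquad\Pr\big(\sqrt m\,|a^\top(\hat\theta-\theta)|>x\big)\le\Psi(x)+C\varepsilon.$$

## 5 Technical proofs

We use the following known results.

**(T1)** Over a class of VC dimension $D$, the expected uniform deviation of the empirical measure of $m$ observations is at most $C\sqrt{D/m}$ (Vershynin, 2018, Theorem 8.3.23).

**(T2)** Suppose that membership in a class with $q$ real parameters is a Boolean formula in $s$ polynomial equations or inequalities of degree at most $\ell$. Then its VC dimension is at most $2q\log_2(8e\ell s)$ (Goldberg and Jerrum, 1995).

**(T3)** If $\zeta_i$ are i.i.d., centered and bounded by $B$, then $m^{-1/2}\sum_{i\le m}\zeta_i$ can be coupled with a centered normal variable of the same variance at $L^1$ distance at most $CB/\sqrt m$ (Esseen, 1958).

**(T4)** Let a real function be affine and continuous in a variable ranging over a compact convex set, and convex in a variable ranging over a convex set. Then the maximum over the first variable and the infimum over the second commute (Fan, 1953).

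**(T5)** A compact spanning set $U\subset R^p$ carries a probability measure $\nu$ with $\max_{u\in U}(u^\top z)^2\le p\int(u^\top z)^2d\nu(u)$ for all $z$ (Kiefer and Wolfowitz, 1960).

**Proof of Proposition 2.1.** (i) Convolving $P$ with a narrow normal law shows that $J_\delta<\infty$. By tightness there is $s_0$ such that every unit vector $v$ admits a halfspace $H$ with $|P(H+s_0v)-P(H)|\ge3/4$. Then (2.1) gives $s_0^2J_\delta(P,v)\ge1/16$. For the last claim, mix $Q$ with a fraction $\delta/2$ of a very diffuse normal law and use convexity.

(ii) We have $I(AQ,Av)\le I(Q,v)$ and $d(AP,AQ)\le d(P,Q)$.

(iii) Convergence in $d$ implies weak convergence, by the Cramér–Wold theorem. The function $I(Q,v)$ is jointly lower semicontinuous, being a supremum of continuous functions. The claim follows by compactness of the unit sphere. ∎

For the next two proofs, and for that of Theorem 3.1, put $\gamma=\delta/4$ and
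$$U=\{u:\ \sup_s\Pr(|u^\top X-s|\le1)=\gamma\},\qquad X\sim P.$$
Since $P$ has a density, the supremum is attained and is continuous in $u$. It tends to $1$ as $u\to0$ and to $0$ as $|u|\to\infty$. So $U$ is compact and symmetric, and it meets every ray from the origin.

The next lemma uses Maurey's sampling argument (see Pisier, 1981). It also uses the link between Fisher information and principal eigenvalues, familiar from Donsker and Varadhan (1975).

**Lemma 5.1** *Let $L\ge C/\gamma$, $\max_{u\in U}u^\top v=1$ and $J=J_{\delta/2}(P,v)$. There are $u_l\in U$, real numbers $c_l$, and a score $\Gamma_j$ with $b_l=u_l^\top v$, such that $h(x)=\Gamma_j((u_l^\top x-c_l)_l)$ satisfies*
$$P(2\partial_vh-h^2)\ge J-CL^{-1}\log L.$$
*Every score is bounded by $\mathrm{poly}(L)$, together with its derivatives of orders one and two.*

**Proof.** *Step 1: duality.* Let $\zeta$ be independent of $X$ with density $\cos^2(\pi s/2)$ on $[-1,1]$. Its information is $\pi^2$, and the law of $X+\zeta v$ is within $\gamma$ of $P$. Hence $J\le\pi^2$.

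For $(u,s)$ in the compact set $U\times[-\infty,\infty]$, put $g_{u,s}(x)=g(u^\top x-s)$. This family is closed under negation. Let $e(Q)=\max_{u,s}(P-Q)g_{u,s}\ge0$. The inequalities
$$1_{\{z\ge s\}}\le\tfrac12\big(1+g(z-s+1)\big)\le1_{\{z\ge s-2\}},$$
applied to a halfspace and to its opposite, give $d(P,Q)\le\gamma+e(Q)/2$. It follows that
$$I(Q,v)+Le(Q)\ge J\quad\text{for every }Q.$$
Indeed, if $e(Q)\le\gamma$ then $d(P,Q)<\delta/2$, and otherwise $Le(Q)\ge\pi^2$.

Apply (T4) to probability measures $\nu$ on $U\times[-\infty,\infty]$ and to laws $Q$ with $I(Q,v)<\infty$. We obtain $\nu$ such that $I(Q,v)+L\int(P-Q)g_{u,s}\,d\nu\ge J$ for all $Q$. So for a suitable $c_0\in[-2L,2L]$, the function $G=c_0+L\int g_{u,s}\,d\nu$ satisfies
$$PG=J,\qquad QG\le I(Q,v)\quad\text{for all }Q.\tag{5.1}$$

*Step 2: a spectral bound on each line.* Fix $x$ and put $G_i=G(x+i\sigma v)$. For a finitely supported sequence $(f_i)$, let $\phi$ be piecewise linear with $\phi(i\sigma)=f_i$, and put $\mathcal D=\sum(f_{i+1}-f_i)^2$. Integration by parts gives $\int(2h'-h^2)\phi^2\le4\int\phi'^2$ for every test function $h$. Apply (5.1) to the law on the line $\{x+sv\}$ with density proportional to $\phi^2$. This yields
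$$\int G(x+sv)\phi(s)^2ds\le4\mathcal D/\sigma.$$
The integral of $\phi^2$ over the $i$th cell is $\sigma[(f_i^2+f_{i+1}^2)/2-(f_{i+1}-f_i)^2/6]$. Since $|G|\le3L$ and $|\partial_vG|\le CL$, we get
$$\tau\sum G_if_i^2\le\tfrac12(1+\tau L)\mathcal D+C\tau\sigma L\sum f_i^2.$$
Dividing by $1+\tau L$ gives $\mathcal D/2\ge\sum(\tau G_i-C\tau/L)f_i^2$. Therefore
$$\sum f_if_{i+1}=\sum f_i^2-\frac{\mathcal D}2\le\Big(1+\frac{C\tau}L\Big)\sum\frac{f_i^2}{1+\tau G_i}.$$
Let $\mathsf P$ be the transition operator of simple random walk, and let $\mathsf D$ be multiplication by $1+\tau G_i$. The symmetric operator $\mathsf D^{1/2}\mathsf P\mathsf D^{1/2}$ has nonnegative entries, so its norm on $\ell^2$ is at most $1+C\tau/L$. As $N\tau=L$, a simple random walk $(\zeta_i)$ started at $0$ satisfies
$$E\prod_{i<N}(1+\tau G_{\zeta_i})=\big((\mathsf{DP})^N1_{[-N,N]}\big)_0\le C\sqrt N.\tag{5.2}$$

*Step 3: the recursion.* By (4.1), $\Phi_j(z)=E\prod_{i<j}(1+\tau H(z+\sigma\zeta_ib))$. Along directions in $[-1,1]^r$, the first three derivatives of the logarithm of each product are $O(N\tau L)=O(L^2)$. So the derivatives of $\Phi_j$ of order $\ell\le3$ are at most $CL^{2\ell}\Phi_j$ in absolute value. This proves the last assertion of the lemma.

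Since $\sigma^2/2=4\tau$ and $\sigma L^6=O(1/L)$, Taylor's formula gives
$$\log\Phi_{j+1}-\log\Phi_j=\tau\big(H+4\partial_b^2\Phi_j/\Phi_j+O(1/L)\big).$$
Also $2\partial_b\Gamma_j-\Gamma_j^2=-4\partial_b^2\Phi_j/\Phi_j$. Summing over $j$, we obtain
$$\frac1N\sum_{j<N}(2\partial_b\Gamma_j-\Gamma_j^2)=H-\frac{\log\Phi_N}L+O(1/L).\tag{5.3}$$

*Step 4: sampling.* Draw $(u_l,c_l)$, $l\le r$, independently from $\nu$. Put $b_l=u_l^\top v$, $z(x)=(u_l^\top x-c_l)_l$ and $\tilde G=H\circ z$. Then $E\tilde G=G$. By (5.2),
$$\log\Phi_N(z(x))\le C\log L+2L\max_{|i|\le N}|\tilde G-G|(x+i\sigma v).$$
By Hoeffding's inequality, the expected maximum is at most $CL\sqrt{(\log N)/r}\le CL^{-1}\log L$. Integrate (5.3) with respect to $P$ and to the draw. Since $PG=J$, some draw and some $j$ give the required inequality. Infinite values of $c_l$ can be replaced by large finite ones, by dominated convergence. ∎

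We shall twice use the elementary inequality
$$\max(J-\eta,J_0)\ge(1-\eta/J_0)J\qquad(J,\eta\ge0,\ J_0>0).\tag{5.4}$$

**Proof of Theorem 2.1.** Normalize $v\ne0$ as in Lemma 5.1. Let the rows of $A$ be the $u_l^\top$, together with $u^\top$ for some $u\in U$ with $u^\top v=1$. The test functions $\alpha\tanh(u^\top x-s)$ give $I(AP,Av)\ge\gamma^2/7$. Take $L=\lceil C\delta^{-4}\rceil$. Then Lemma 5.1 and (5.4) give $I(AP,Av)\ge(1-\delta/2)J_{\delta/2}(P,v)\ge J_\delta(P,v)$. ∎

**Lemma 5.2** *In Step 3 of the merging algorithm, suppose that $|Z^{(i)}_t|\le B$ and $\lambda\ge B^2/\varepsilon$. Put*
$$\ell_i=\sum_tw_{it}(Z_t^{(i)})^2,\qquad S=(1-\varepsilon)^{-2}\sum_{i\le R}\ell_i+2\lambda p\log(1/\varepsilon).$$
*Then for all $a\in\mathcal A_0$, all $i\le R$ and all $z$,*
$$\sum_{j\le R}(a^\top\psi_j)^2\le S,\qquad(a^\top\Pi_iz)^2\le(p+S/\lambda)\sum_tw_{it}z_t^2.$$

**Proof.** By convexity it suffices to treat $a=a_t$. Write
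$$M_i=M(w_i),\qquad\Sigma_i=\sum_{j\le i}\psi_j\psi_j^\top,\qquad F_i(M)=\mathrm{tr}(M\Sigma_i)+\lambda\log\det M.$$
Weighted least squares is an orthogonal projection, so
$$(\Pi_iz)^\top M_i\Pi_iz\le\sum_tw_{it}z_t^2.\tag{5.5}$$
The optimality of $M_i$ gives, for every $M=M(w)$,
$$\mathrm{tr}\big((M-M_i)(\Sigma_{i-1}+\lambda M_i^{-1})\big)\le0.\tag{5.6}$$
By (5.5), the matrix $K=M_i^{-1}-\psi_i\psi_i^\top/\lambda$ is positive definite. By (5.6),
$$F_i(M)-F_{i-1}(M_i)\le\lambda\big[\log\det(KM)-\mathrm{tr}(KM)+p\big]-\lambda\log\det(KM_i).$$
The bracket is nonpositive, and $\det(KM_i)\ge1-\ell_i/\lambda$. Hence
$$\max F_i-\max F_{i-1}\le\ell_i/(1-\varepsilon).$$
Sum over $i$, and evaluate $F_R$ at $M=(1-\varepsilon)aa^\top+\varepsilon M_1$. Since $\det M\ge\varepsilon^p\det M_1$, this gives the first claim.

The first claim implies $\mathrm{tr}(M_i\Sigma_{i-1})\le S$. So (5.6) with $M=aa^\top$ gives $a^\top M_i^{-1}a\le p+S/\lambda$. The second claim follows from (5.5) and the Cauchy–Schwarz inequality. ∎

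**Proof of Theorem 4.1.** *Screening.* Let $\mathcal E$ be the event that, in the first group, all averages of $\chi(Y_t-Y_t')$ are within $\varepsilon$ of their means, and all frequencies of $\{Y_t>s\}$ are within $1/4$ of their probabilities. Write $\chi$ as an integral of indicators. Then **(M1)** and (T1) give $\Pr(\mathcal E)\ge1-\varepsilon$.

From now on we condition on a first group in $\mathcal E$. Then $\mathcal T(1)\subset\hat{\mathcal T}\subset\mathcal T(1+\varepsilon)$. By **(M2)**, $\mathcal T_0$ exists and $\mathcal A\subset(1+\varepsilon)\mathcal A_0$. So it suffices to treat $a\in\mathcal A_0$.

By symmetry, $\Pr(|Y_t-\mu_t|\ge s)\le2\Pr(|Y_t-Y_t'|\ge s)$. Therefore
$$E\chi(Y_t-\mu_t)\le2E\chi(Y_t-Y_t').\tag{5.7}$$
For $t\in\mathcal T_0$ the right side is at most $4.4$. On $\mathcal E$, a new copy of $Y_t$ is at least as far from $\mu_t$ as $\tilde\mu_t$ is with probability at least $1/2$. Hence $|\tilde\mu_t-\mu_t|\le3<1/\omega$.

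Put $\varphi_t=E\cos\omega(Y_t-\mu_t)$. Since $1-\cos\omega z\le\varepsilon\chi(z)/2$,
$$\varphi_t\ge3/4,\qquad\kappa_t:=1-\varphi_t^2=E[1-\cos\omega(Y_t-Y_t')]\le2\varepsilon.$$

*Expansion.* Let $y_t=\sin\omega(Y_t-\mu_t)/(\omega\varphi_t)$, which has mean zero. Let $\bar y_t$ and $\zeta_t$ be the averages of $y_t$ and $e^{i\omega(Y_t-\mu_t)}$ over the last $m'$ copies. If $|\zeta_t-\varphi_t|\le1/4$, then
$$\omega(\hat\mu_t-\mu_t)=\arg\zeta_t=\omega\bar y_t+O(|\zeta_t-\varphi_t|^2).$$
Otherwise the same error bound holds, because $\omega(\hat\mu_t-\mu_t)$ and $\omega\bar y_t$ are bounded. Since $\Pi\mu=\theta$,
$$\hat\theta-\theta=\Pi\bar y+\Pi e,\qquad Ee_t^2\le C/(\varepsilon m^2).\tag{5.8}$$

*Training fields.* Each factor of the product in Step 2 has modulus at most one, because $0\le K_l\le2$. Given $s$, the product has mean $e^{is\kappa_t-2}$. Hence
$$|W_t-1|\le CK_{0t},\qquad EW_t=1+\kappa_tf(\kappa_t)=\varphi_t^{-2},\qquad EW_t^2\le1+C\varepsilon.$$
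It follows that $Z_t^2\le B^2:=C/\varepsilon$. Also $\sin^2\omega z\le\varepsilon\chi(z)$, so $EZ_t^2\le1+C\varepsilon$.

Write $\Delta=Y-Y'$. Then $E(Z\mid Y)=y/\sqrt2$ and $E(Z\mid Y')=-y'/\sqrt2$. These are projections onto orthogonal spaces of centered variables. So every linear functional $\mathcal L$ satisfies
$$E(\mathcal Ly)^2\le E(\mathcal LZ)^2.\tag{5.9}$$

*Variance.* For the analysis, extend the second group to an infinite sequence, so that the $Z^{(i)}$ are i.i.d. In Lemma 5.2 we have $S\le CRB^2$, and hence
$$p+S/\lambda\le\Xi:=CB^2\sqrt{Rp}.$$
The variables $(a^\top\psi_i)^2$ are at most $\Xi B^2$, and their sum is at most $CRB^2$. Let $E_{i-1}$ denote expectation given the earlier fields. By the orthogonality of martingale differences,
$$E\Big(\frac1R\sum_i\big[(a^\top\psi_i)^2-E_{i-1}(a^\top\psi_i)^2\big]\Big)^2\le CB^4\Xi/R.$$
Similarly, $R^{-1}\sum_i(\ell_i-E_{i-1}\ell_i)$ has second moment at most $B^4/R$, and $E_{i-1}\ell_i\le1+C\varepsilon$.

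Let $s_a^2$ be the variance of $a^\top\Pi y$ given $\Pi$. By Jensen's inequality and (5.9), $s_a^2$ is at most the conditional mean of $R^{-1}\sum_iE_{i-1}(a^\top\psi_i)^2$ given the data and $\mathcal F$. Combine the two martingale bounds with the first claim of Lemma 5.2 and $\Pr(\mathcal F)\ge1/2$. For a suitable absolute constant $C_1$, this gives
$$E(s_a^2-1-C_1\varepsilon)_+\le CB^3(p/R)^{1/4}\le\varepsilon^2.\tag{5.10}$$

*Conclusion.* The second claim of Lemma 5.2 survives averaging. Thus $(a^\top\Pi z)^2\le\Xi\sum_t\bar w_tz_t^2$, for probability weights $\bar w$ that are independent of the last $m'$ copies. Hence
$$mE(a^\top\Pi e)^2\le C\Xi/(\varepsilon m)\le\varepsilon^4.$$
Together with (5.8) and (5.10), this proves the bound on the second moment.

The summands $a^\top\Pi y$ are bounded by $C\sqrt{\Xi/\varepsilon}$. Apply (T3) given $\Pi$. Then $\sqrt{m'}\,a^\top(\hat\theta-\theta)$ can be coupled with a conditionally $N(0,s_a^2)$ variable at $L^1$ distance $C\varepsilon^2$. Outside an event of probability $C\varepsilon$, the two differ by at most $\varepsilon$ and $s_a^2\le1+C\varepsilon$. This gives the tail bound. ∎

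**Proof of Theorem 3.1.** Let $\varepsilon$ be a sufficiently small absolute multiple of $\delta$. Take $L=\lceil C\delta^{-4}\rceil$, and let $k$ be a sufficiently large absolute power of $L$. We apply Theorem 4.1 to the field (4.2), restricted to rational parameters, with $m=\lfloor(n-p-1)/k\rfloor$ blocks. In model (B) the parameter to be estimated is $\theta/\sqrt2$. The sets $\mathcal T(s)$ do not depend on $\theta$, so in studying them we take $\theta=0$.

*Step 1: the conditions.* For each block involved in $Y_t$ and $Y_t'$, consider the signs of
$$u_l^\top(x_i-x_{i'})\quad\text{and}\quad u_l^\top(x_i-x_{i'})-c_l+j'\sigma b_l-z_0,$$
where $|j'|\le N$ and $z_0$ is a breakpoint of $g$. There are $\mathrm{poly}(L)$ such signs. Fix them and the discrete parameters. After clearing positive denominators, each event in **(M1)** becomes one polynomial inequality of degree $\mathrm{poly}(L)$. So (T2) applies with $\exp(\mathrm{poly}(L))$ predicates and $O(rp)$ parameters, and gives $D\le p\,\mathrm{poly}(L)$.

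For $t\in\mathcal T(2)$, (5.7) gives $\Pr(|Y_t-\mu_t|\ge6)<1/4$. If $a_t^\top y\ge12$, the laws of the data entering $Y_t$ at the parameters $0$ and $y$ are therefore at total variation distance at least $1/2$. Since $P$ has a density, this is impossible for small $|y|$. So these $a_t$ are bounded. The spanning condition follows from (5.13) below.

*Step 2: quantiles.* Let $u\in U$, and let $F$ be the distribution function of $u^\top X$. On some open interval of length $\gamma$, the function $F^{-1}$ increases by at most $2$. By the Hardy–Littlewood maximal inequality, the middle half of this interval contains a level $q$ with
$$|F^{-1}(q+s)-F^{-1}(q)|\le C|s|/\gamma\quad\text{for }|s|<\gamma/4.$$
Put $\xi=F^{-1}(q)$, and let $\hat\xi$ be the order statistic of rank $\lceil qk\rceil$. Then $F(\hat\xi)$ is a uniform order statistic, so $E|F(\hat\xi)-q|^4\le C/k^2$. With $\mathcal G=\{|F(\hat\xi)-q|<\gamma/4\}$, we get
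$$\Pr(\mathcal G^c)+E[|\hat\xi-\xi|^4;\mathcal G]\le C/(\gamma^4k^2).\tag{5.11}$$

Now let $\mathcal G$ be any event determined by one block, and let $s$ be a constant. Replace $T_t$ by $(T_t-s)1_{\mathcal G}$ in (4.2). In either model, the result is centered and has second moment at most $E[(T_t-s)^2;\mathcal G]$. It equals $Y_t$ except with probability at most $2\Pr(\mathcal G^c)$. Hence
$$E\chi(Y_t-Y_t')\le2E[(T_t-s)^2;\mathcal G]+16\Pr(\mathcal G^c)/\varepsilon.\tag{5.12}$$
If the right side is less than $2$, then $a_t\in\mathcal A$. This holds for irrational parameters too, because $Y_t$ and $a_t$ are continuous in them.

Take $T_t=c_1\gamma\sqrt k\,\hat\xi$, with a small absolute constant $c_1>0$. Then (5.11) and (5.12) give
$$c_1\gamma\sqrt k\,U\subset\mathcal A.\tag{5.13}$$

*Step 3: one-step estimators.* Take $v$, $J$, $u_l$, $c_l$, $\Gamma_j$ and $h$ as in Lemma 5.1, and put $z(x)=(u_l^\top x-c_l)_l$. Choose $\xi_l$ and $\hat\xi_l$ for $u_l$ as in Step 2, and let $\mathcal G$ be the intersection of the $r$ good events. Define $t$ by the offsets $c_l-\xi_l$ and
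$$s_h^2=Ph^2+1/L,\qquad\alpha=\sqrt k/s_h,\qquad\beta=\alpha E\nabla\Gamma_j(z(X)).$$
Let $P_k$ be the empirical law of the block. Taylor's formula gives
$$T_t-\beta^\top\xi-\alpha Ph=\alpha\big[(P_k-P)h+\varrho\big],$$
$$|\varrho|\le|(P_k-P)(\nabla\Gamma_j\circ z)|\,|\hat\xi-\xi|+\mathrm{poly}(L)|\hat\xi-\xi|^2.$$
By (5.11) and the Cauchy–Schwarz inequality, $E[\varrho^2;\mathcal G]\le\mathrm{poly}(L)/k^2$. Also $Ph^2/s_h^2\le1-1/\mathrm{poly}(L)$. By the choice of $k$, the right side of (5.12) is less than $2$, so $a_t\in\mathcal A$.

Lemma 5.1 gives $2P\partial_vh\ge J-\eta+s_h^2$, with $\eta=CL^{-1}\log L$. Since $a_t^\top v=\alpha P\partial_vh$, it follows that $(a_t^\top v)^2\ge k(J-\eta)$. Combining this with (5.13) and (5.4), we obtain
$$\max_{a'\in\mathcal A}(a'^\top v)^2\ge k(1-\varepsilon)J_{\delta/2}(P,v).$$
By homogeneity this holds for every $v$. Since $\mathcal A$ is closed, convex and symmetric, the separation theorem yields
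$$\big(k(1-\varepsilon)/V_{\delta/2}(P,a)\big)^{1/2}\,a\in\mathcal A\qquad\text{for all }a\ne0.$$
For $c$ large enough, Theorem 4.1 applies and $mk\ge(1-\varepsilon)n$. Also $V_{\delta/2}\le(1-\delta/2)V_\delta$, by Proposition 2.1. This proves (3.2) with $\Pr(\mathcal E)\ge1-\varepsilon$, and (3.1) with $C\varepsilon$ in place of the final $\delta$.

*Step 4: equivariance.* We use the device of Chakraborty and Chaudhuri (1996). Let $A$ have columns $X_2-X_1,\dots,X_{p+1}-X_1$. Apply the estimator to $A^{-1}(X_i-X_1)$ for $i>p+1$, and in (B) also to $A^{-1}(X_i'-X_1')$. Then transform the result back. If $A$ is singular, return $X_1$ in (A) and $X_1'-X_1$ in (B).

The new estimator is affine equivariant. Given the reserved observations, the transformed data follow the same model. By Proposition 2.1(ii), the bounds are preserved.

*Step 5: depth.* In model (A), whenever (3.3) fails, replace $\hat\theta$ by the barycenter of the deepest region. It remains to show that this is rare under the model.

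By (5.13) and Theorem 4.1, each $u\in U$ satisfies $nE[(u^\top(\hat\theta-\theta))^2;\mathcal E]\le C/\gamma^2$. By (T5) and (T1), there is a subevent of $\mathcal E$, of probability at least $1-3\varepsilon$, on which
$$\max_{u\in U}|u^\top(\hat\theta-\theta)|\le1$$
and the empirical law is within $\gamma$ of $P$. On this subevent $D_n(\hat\theta)\ge1/2-2\gamma$ and $\max D_n\le1/2+\gamma$, so no replacement occurs. We take it as the final $\mathcal E$. ∎

**Proof of Theorem 3.2.** We may assume that $x\le1/\delta$. Put $\eta=\delta/10$. Choose $v$ and $Q_0$ with
$$a^\top v=\sqrt{V_\rho(P,a)},\qquad d(P,Q_0)<\rho,\qquad I(Q_0,v)\le1+\eta.$$
These properties survive symmetrization about the center of $P$ in model (A). They also survive convolution with a sufficiently narrow normal law. After these operations, add $\eta\zeta v$, where $\zeta$ is an independent standard logistic variable, and call the resulting law $Q$.

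By (2.1), $d(P,Q)<\rho+2\eta$. Moreover $I(Q,v)\le1+\eta$, and the density $q$ satisfies $|\partial_v^\ell\log q|\le C\eta^{-\ell}$ for $\ell=1,2,3$.

Let $s=2x(1+\eta)/\sqrt{n_*}$ and $0\le j\le\lceil1/\eta\rceil$. In (A), hypothesis $j$ translates $Q$ by $jsv$. In (B), it translates $Q$ by $-jsv/2$ for the first sample and by $jsv/2$ for the second. By (2.1), all these laws are within $\rho+\delta$ of $P$.

Put $\kappa^2=n_*s^2I(Q,v)$. By Taylor's formula and (T3), the log likelihood ratio of hypothesis $j+1$ to hypothesis $j$ can be coupled, under hypothesis $j$, with $N(-\kappa^2/2,\kappa^2)$ at $L^1$ distance $C\delta^{-6}/\sqrt n\le\eta$. The function $\min(1,e^z)$ is 1-Lipschitz. Hence the two error probabilities of any test between these hypotheses sum to at least
$$\Psi(\kappa/2)-\eta\ge\Psi(x)-2\eta.$$
Apply this to the tests that compare $T$ with the midpoints of consecutive values of $a^\top\vartheta$, and sum over $j$. Under each hypothesis the errors that occur are disjoint, and each implies $\sqrt{n_*}\,|T-a^\top\vartheta|>x\sqrt{V_\rho(P,a)}$. So the largest of these probabilities is at least $\Psi(x)-3\eta$. ∎

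**Proof of Theorem 3.3.** We hide one non-normal direction by matching moments, as in Diakonikolas, Kane and Stewart (2017). Let $\phi$ be the standard normal density and $\epsilon=1/(2\sqrt K)$. Put
$$f(z)=\omega^{-8}\big(\zeta(z)\cos\omega z\big)^{(8)}/\phi(z),$$
where $\zeta$ is a small, even, smooth bump function and $\omega$ is large. Then $|f|\le1$, and $f$ is even and orthogonal in $L^2(\phi)$ to all polynomials of degree below $8$. For large $\omega$, the law $F$ with density $(1+\epsilon f)\phi$ has information at least $200$. By Proposition 2.1(iii), choose $\delta\le1/10$ with $V_\delta(F,1)\le1/100$.

Let $u$ be uniform on the unit sphere, and independently let $\theta\sim N(0,I_p/n)$. Let the data have likelihood ratio
$$L_u=\prod_i\big(1+\epsilon f(u^\top(X_i-\theta))\big)$$
with respect to a sample from $N(\theta,I_p)$. Write $E_0$ for expectation under the normal model, and put $w=\sqrt n(\hat\theta-\theta)$. If (3.1) held, then Proposition 2.1(ii) would give
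$$\Pr(|u^\top w|>1/5)\le\Psi(2)+1/10<0.15.$$

Let $u'$ be an independent copy of $u$, and put $\varrho=u^\top u'$. The Hermite expansion of $f$ gives
$$0\le E_0L_uL_{u'}-1\le(1+\epsilon^2\varrho^8)^n-1\le p\varrho^8e^{p\varrho^2/4}.$$
The density of $\varrho$ is at most $C\sqrt p\,e^{-(p-3)\varrho^2/2}$. Hence, for $j=0,2,4$,
$$E_0\big\|E_u(L_u-1)(\sqrt p\,u)^{\otimes j}\big\|^2=E\big[(E_0L_uL_{u'}-1)(p\varrho)^j\big]\le Cp^{j/2-3}\to0.$$
So under the measure $L_u\,du$, the moments of $\sqrt p\,u^\top w/|w|$ of orders $0,2,4$ tend in probability to $1,1,3$. By the Paley–Zygmund inequality, this measure gives mass at least $3/16-o_P(1)$ to $\{p(u^\top w)^2\ge|w|^2/4\}$.

Under the normal model, $w$ given the data is normal with covariance $I_p/2$. So $|w|^2\ge p/4$ with probability tending to one. It follows that $\Pr(|u^\top w|\ge1/4)\ge3/16-o(1)$, a contradiction. ∎

**Proof of Corollary 3.1.** (i) For fixed $P$, use Proposition 2.1(iii). For scale mixtures, equivariance reduces the problem to $\Sigma=I_p$, with $a$ the first coordinate vector. Integration by parts gives
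$$\iota_p=E\big(E[Z_1/S\mid SZ_1,\dots,SZ_p]\big)^2.$$
The infinite sequence determines $S$, so $\iota_p\uparrow ES^{-2}$ by martingale convergence. Apply Proposition 2.1(ii) and (iii) to the first $\min(p,r_0)$ coordinates, and then let $r_0\to\infty$.

(ii) Let $a_j^\top X$ be the independent components, with informations $I_j$. Then $I(P)=\sum_jI_ja_ja_j^\top$. By Proposition 2.1, $V_\delta(P,a_j)\le(1+o(1))/I_j$ uniformly in $j$. Multiply (3.2) by $I_j$ and sum over $j$. ∎

## References

Beran, R. (1974). Asymptotically efficient adaptive rank estimates in location models. *Ann. Statist.* **2**, 63–74.

Beskos, A., Papaspiliopoulos, O., Roberts, G.O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. Roy. Statist. Soc. Ser. B* **68**, 333–382.

Bickel, P.J. (1982). On adaptive estimation. *Ann. Statist.* **10**, 647–671.

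Chakraborty, B. and Chaudhuri, P. (1996). On a transformation and re-transformation technique for constructing an affine equivariant multivariate median. *Proc. Amer. Math. Soc.* **124**, 2539–2547.

Christiano, P. (2014). Online local learning via semidefinite programming. In *Proc. 46th ACM Symposium on Theory of Computing*.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Diakonikolas, I., Kane, D.M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Proc. 58th IEEE Symposium on Foundations of Computer Science*.

Donoho, D.L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16**, 1390–1420.

Donoho, D.L. and Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Ann. Statist.* **20**, 1803–1827.

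Donsker, M.D. and Varadhan, S.R.S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* **28**, 1–47.

Esseen, C.-G. (1958). On mean central limit theorems. *Kungl. Tekn. Högsk. Handl. Stockholm* **121**.

Fan, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. USA* **39**, 42–47.

Goldberg, P.W. and Jerrum, M.R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* **18**, 131–148.

Gupta, S., Lee, J.C.H. and Price, E. (2023a). Finite-sample symmetric mean estimation with Fisher information rate. arXiv:2306.16573.

Gupta, S., Lee, J.C.H. and Price, E. (2023b). High-dimensional location estimation via norm concentration for subgamma vectors. arXiv:2302.02497.

Huber, P.J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35**, 73–101.

Huber, P.J. (1981). *Robust Statistics.* Wiley, New York.

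Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* **12**, 363–366.

Lugosi, G. and Mendelson, S. (2024). Multivariate mean estimation with direction-dependent accuracy. *J. Eur. Math. Soc.* **26**. arXiv:2010.11921.

Minsker, S. and Yao, S. (2026). Deviation inequalities for U-processes of growing order, with applications to half-space depth. arXiv:2608.12056.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exp. V, École Polytechnique.

Stein, C. (1956). Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp.* **1**, 187–195.

Stone, C.J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3**, 267–284.

Tukey, J.W. (1975). Mathematics and the picturing of data. *Proc. International Congress of Mathematicians* **2**, 523–531.

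Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

Zhang, J. (2002). Some extensions of Tukey's depth function. *J. Multivariate Anal.* **82**, 134–165.
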